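# Discrete estimation and discrete rejection: a uniform improvement of plug-in procedures with FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in Benjamini–Hochberg (BH) procedure gains power by estimating the number of true null hypotheses. Meah and Döhler proved that it controls the false discovery rate (FDR) for a general class of estimators, and adapted these to discrete tests. The rejection step still treats the $p$-values as uniform, and it was left open how to use the null distribution functions in both steps. In this paper, a procedure that does so is constructed for every estimator in their class. It controls the FDR for any number of independent tests, and on every data set it retains all rejections of the plug-in procedure and of its recent leave-one-out improvement. The obvious construction, by contrast, can exceed its level by an unbounded factor. In a mixture model, under explicit conditions, the new procedure is asymptotically optimal among threshold procedures. It can have power tending to one when BH with the true number of nulls rejects nothing. The smallest valid additive constant in the estimators is also determined: for the Pounds–Cheng estimator it is $4/3$ rather than $2$.

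## 1. Introduction

### 1.1 Background

The FDR is the expected proportion of true nulls among the rejected hypotheses. Given ordered $p$-values $0=p_{(0)}\le p_{(1)}\le\dots\le p_{(m)}$ and an estimate $\widehat m_0$ of the number $m_0$ of true nulls, the *plug-in BH procedure* rejects the $\hat k$ smallest $p$-values, where
$$\hat k=\max\{k\in\{0,\dots,m\}: p_{(k)}\le \alpha k/\widehat m_0\}.\tag{1}$$
The choice $\widehat m_0=m$ is the procedure of Benjamini and Hochberg (1995).

Meah and Döhler (2026) proved FDR control under independence for a class of estimators containing that of Storey et al. (2004) and a version of that of Pounds and Cheng (2006). Ignatiadis et al. (2026) improved every member of this class by a leave-one-out procedure, called MD+. Gao and Roquain (2026) optimized the tuning parameter of Storey's estimator. All these methods aim at the oracle procedure with $\widehat m_0=m_0$. For discrete tests this oracle is itself conservative: in the simulations of Meah and Döhler its FDR is about $0.02$ at level $0.05$.

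A second line of work adjusts the rejection step to the null distribution functions $F_1,\dots,F_m$. Heyse (2011) replaced $mt$ by $\sum_iF_i(t)$, which does not always control the FDR (Heller and Gur, 2011). Döhler et al. (2018) gave valid modifications. Their adaptive versions drop the $k-1$ smallest terms of the sum at rank $k$, but use no estimator of $m_0$. Chen et al. (2018) inserted an estimator into Heyse's procedure, without a proof of FDR control. Combining discrete estimation with discrete rejection is stated as an open problem by Meah and Döhler (2026), following MacDonald et al. (2019).

### 1.2 Contributions

We strengthen the main result of Meah and Döhler (2026, Proposition 2.1) as follows.

- We replace the additive constant in their estimators by a second moment, and show that this constant is sharp (Section 2).
- For each estimator in their class, we construct a procedure that uses the $F_i$ in both steps. It has finite-sample FDR control and always contains the rejections of plug-in BH and of MD+. This is our main result, and it answers the open problem (Section 3).
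- We compute the limiting proportion of rejections, which can exceed that of the earlier procedures by a positive constant, and we prove a matching upper bound (Section 4).

The rest of this section fixes the setting. Section 5 discusses limitations, and the proofs are collected in the Appendices.

### 1.3 Distributional assumptions

Let $\mathcal H_0$ be the set of true nulls. Let $F_1,\dots,F_m$ be known distribution functions of laws on $[0,1]$. We assume throughout:

- **(Indep)** $p_1,\dots,p_m$ are mutually independent.
- **(SuperUnif)** For $t\ge0$, we have $F_i(t)\le t$ for all $i$, and $\mathbf P(p_i\le t)\le F_i(t)$ for $i\in\mathcal H_0$.

The case of main interest is:

- **(Discrete)** There is a known finite set $\mathcal S_i\subset(0,1]$ that carries $F_i$ and contains $p_i$, under both the null and the alternative.

Otherwise we put $\mathcal S_i=[0,1]$. We write $\mathcal S=\bigcup_i\mathcal S_i$, and $p_{-i}$ for the vector $p$ without its $i$th coordinate. The laws of the non-null $p$-values are not restricted further. We set $0/0=0$.

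### 1.4 Known results on plug-in FDR control

**Theorem 1.1** (Blanchard and Roquain, 2009). *Let $\widehat m_0$ be coordinatewise non-decreasing, and let $p_{0,h}$ be $p$ with $p_h$ set to $0$. If*
$$\mathrm E\big[1/\widehat m_0(p_{0,h})\big]\le 1/m_0\quad\text{for all }h\in\mathcal H_0,\tag{IMC}$$
*then procedure (1) controls the FDR at level $\alpha$.*

Fix non-decreasing functions $g_i:[0,1]\to[0,1]$ with $\nu_i=\int g_i\,dF_i>0$, and put
$$X_i=\frac{g_i(p_i)}{\nu_i},\qquad M=\sum_{i=1}^mX_i,\qquad M_{-i}=M-X_i,\qquad \kappa=\max_i\frac1{\nu_i}.$$
The rescaled and conditional mean estimators of Meah and Döhler both have the form $\kappa+M$. Their Proposition 2.1 proves (IMC) for the class $\mathcal F$ of estimators given by the same formula with $\nu_i$ replaced by $\int_0^1g_i(u)\,du$. By (SuperUnif), this replacement can only increase the estimator. It therefore suffices to compare with $\kappa+M$.

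For positive numbers $d=(d_1,\dots,d_m)$, define the step-up set
$$\mathrm{SU}(d)=\{i:p_id_i\le\alpha\hat k\},\qquad \hat k=\max\big\{k\ge0:\#\{i:p_id_i\le\alpha k\}\ge k\big\}.$$
It has exactly $\hat k$ elements, and it can only grow when the products $p_id_i$ decrease. Procedure (1) is the case $d_i=\widehat m_0$. MD+ is the case $d_i=1/\nu_i+M_{-i}$ (Ignatiadis et al., 2026, Proposition 4.12).

## 2. A sharp result for plug-in estimators

Define the second moments
$$\mu_i=\nu_i^{-2}\int g_i^2\,dF_i,\qquad \mu=\max_i\mu_i .$$
Then $1\le\mu_i\le1/\nu_i\le\kappa$. The middle inequality is strict unless $g_i$ is $F_i$-almost surely an indicator.

**Proposition 2.1.**

*(a) The estimator $\mu+M$ satisfies (IMC), and so provides plug-in FDR control.*

*(b) Suppose that all $F_i$ are uniform and all $g_i$ equal a function $g$ with $g(0+)=0$. For every $c\in(0,\mu)$ there are $m$ and $\alpha$ such that procedure (1) with $\widehat m_0=c+M$ has FDR above $\alpha$ when all $p$-values are uniform nulls.*

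For $g(u)=u$ we obtain the Pounds–Cheng type estimator
$$\tfrac43+2\sum_{i=1}^mp_i$$
in place of $2+2\sum_ip_i$, and $4/3$ cannot be lowered. The proof of (a) needs square integrability rather than boundedness. For $g(u)=-\log(1-u)$ it recovers the constant $2$ of Zeisel et al. (2011).

This change moves the estimator by a bounded amount. For discrete tests, much more can be gained in the rejection step.

## 3. Adjusted rejection thresholds for discrete $p$-values

### 3.1 The direct approach fails

Let
$$N(t)=\#\{i:p_i\le t\},\qquad W(t)=\sum_{i=1}^mX_iF_i(t).$$
Plug-in BH with $\kappa+M$ looks for the largest $t$ with $tM+\kappa t\le\alpha N(t)$. We have $W(t)\le tM$, yet $\mathrm E\,W(t)\ge\sum_{i\in\mathcal H_0}F_i(t)$. This suggests replacing $tM$ by $W(t)$. The resulting procedure is not valid, even up to a constant factor.

**Proposition 3.1.** *Let $J\ge1$ be an integer and $\alpha=2^{-J-2}$. There is a discrete model, with $g_i(u)=\mathbf 1\{u>1/2\}$, in which rejecting all $p_i\le\max\{t\in\mathcal S:W(t)+\kappa t\le\alpha N(t)\}$ gives $\mathrm{FDR}\ge J\alpha/4$.*

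The reason is that each null $p$-value, by becoming small, can move the threshold to a place where its own $F_i$ is large. We therefore use the discrete threshold only after checking that no single $p$-value has such an influence.

### 3.2 An approach based on stepwise enlargement

**The first stage.** We start from MD+, with the constants of Section 2:
$$\mathcal R_0=\mathrm{SU}(D),\qquad D_i=\mu_i+M_{-i}.$$

**Perturbed thresholds.** Let $\mathcal T=\mathcal S$ under (Discrete). Otherwise let $\mathcal T$ be any fixed finite subset of $[0,1]$. For $r\in\mathbb Z$, with $\max\emptyset=-1$, define
$$
\begin{aligned}
\tau_r&=\max\{t\in[0,1]:\ tM\le\alpha N(t)+r(\alpha+\kappa t)\},\\
\sigma_r&=\tau_r\vee\max\{t\in\mathcal T:\ W(t)\le\alpha N(t)+r(\alpha+\kappa t)\}.
\end{aligned}\tag{2}
$$
The first maximum is attained because $N$ is non-decreasing. Both sequences are non-decreasing in $r$, and positive for $r\ge1$. Up to the additive constant, $\tau_0$ is the plug-in threshold and $\sigma_0$ is the discrete threshold of Section 3.1. The index $r$ allows for changes in $|r|$ of the $p$-values.

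**Candidate sets.** For $n\in\{0,\dots,m\}$ we give the discrete threshold to the first $n$ hypotheses:
$$\mathcal R_n=\mathcal R_0\cup\{i\le n:p_i\le\sigma_0\}.$$
Any ordering of the hypotheses may be used, provided it is fixed before the $p$-values are seen. Put $t_r(i,n)=\sigma_r$ for $i\le n$ and $t_r(i,n)=\tau_r$ for $i>n$. For $r\ge1$ let
$$
\begin{aligned}
V_r(n)&=\sum_{i=1}^mX_iF_i\big(t_r(i,n)\big)+r\kappa\sigma_r,\\
K_r(n)&=\#\{i:p_i\le t_{-r}(i,n)\}-r .
\end{aligned}\tag{3}
$$
Here $V_r(n)>0$ is a cautious estimate of the number of false rejections in $\mathcal R_n$, and $K_r(n)$ is a cautious count of all its rejections. Both are non-decreasing in $n$.

**Definition 3.1.** A *ladder* of length $L\ge0$ is a sequence of integers $0=n_0\le n_1\le\dots\le n_L\le m$ such that
$$V_{r_\ell}(n_\ell)\le\alpha K_{r_\ell}(n_{\ell-1}),\qquad r_\ell=2(L-\ell)+3,\qquad \ell=1,\dots,L.\tag{4}$$
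We say that the data allow a *jump* if
$$\tau_3<\min\mathcal S\quad\text{and}\quad V_3(m)\le\alpha K_3(m).\tag{5}$$
Set $\hat n=m$ if the data allow a jump. Otherwise let $\hat n$ be the largest end point $n_L$ of a ladder. The new procedure rejects
$$\widehat{\mathcal R}=\mathcal R_{\hat n}.$$

Condition (4) compares the errors at each rung with the rejections already secured at the rung below. Lower rungs must withstand larger perturbations, so that they remain available for neighbouring data sets. The jump covers the case in which the first stage rejects nothing.

The procedure is not randomized and adds no numerical tuning parameter. For each $L\le m/2$, the highest ladder is found by choosing each $n_\ell$ in turn as large as (4) permits. Longer ladders are impossible, so the computation takes polynomial time.

We now state our main result. Let $\zeta_i=\int\mathbf 1\{g_i=0\}\,dF_i$.

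**Proposition 3.2.** *Assume (Indep) and (SuperUnif). For all $m\ge1$, $\alpha>0$ and $g_1,\dots,g_m$ as in Section 1.4, the following hold.*

*(a) The FDR is controlled:*
$$\mathrm{FDR}(\widehat{\mathcal R})\le\alpha\Big(1-\prod_{i\in\mathcal H_0}\zeta_i\Big)\le\alpha .$$

*(b) On every data set, $\widehat{\mathcal R}$ contains the rejections of MD+. It also contains those of plug-in BH with $\mu+M$, with $\kappa+M$, and with the estimator in $\mathcal F$ built from the same $g_i$.*

**Remark 3.1.** Two further procedures can be improved in the same way.

- One may compute $\nu_i,\mu_i,\zeta_i$ under the uniform law while keeping $F_i$ in $W$ and $V_r$. For $g_i(u)=\mathbf 1\{u>\lambda\}$, part (a) then permits running the procedure at level $\alpha/(1-\lambda^m)$. The first stage becomes the Storey+ procedure of Ignatiadis et al. (2026).
- The expected randomization estimator of Meah and Döhler lies outside $\mathcal F$. It is covered in Appendix B.

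**Remark 3.2.** Several ingredients come from earlier work. The leave-one-out form of $D_i$ is that of Ignatiadis et al. (2026). Bounding each conditional contribution to the FDR is the viewpoint of Fithian and Lei (2022). Multiplying this contribution by a mean-one function of $p_i$ is a device used by Döhler et al. (2018), among others. Checking data sets at growing Hamming distance is borrowed from differential privacy (Nissim et al., 2007; Dwork and Lei, 2009). To our knowledge, the ladder and its use for enlarging a step-up procedure are new.

## 4. Results for a large number of tests

We next show that the check in Definition 3.1 has no first-order cost. Consider the following model.

- **(Mixt)** The pairs $(\xi_i,p_i)$, $i\ge1$, are i.i.d. The observed design $\xi_i$ determines $\mathcal S_i$, $F_i$ and $g_i$. Moreover (Discrete) holds, the $\nu_i$ are bounded away from $0$, and $\pi=\mathrm EX_1>0$.

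For Fisher's exact tests, $\xi_i$ consists of the margins of the $i$th table. If the group sizes are bounded, we also have:

- **(Fin)** All $\mathcal S_i$ lie in one finite subset of $(0,1]$.

Let $G(t)=\mathbf P(p_1\le t)$ and $A(t)=\mathrm E[X_1F_1(t)]$. With suprema over $t\in[0,1]$, define
$$\gamma_0(\alpha)=\sup\{G(t):\pi t\le\alpha G(t)\},\qquad \gamma(\alpha)=\sup\{G(t):A(t)\le\alpha G(t)\}.$$
Since $A(t)\le\pi t$, we have $\gamma_0\le\gamma$. No concavity or single-crossing assumption is made.

**Proposition 4.1.** *Assume (Mixt). For all $\alpha\in(0,1)$ outside a countable set, the following hold almost surely.*

*(a) Plug-in BH with $\kappa+M$, MD+ and $\mathcal R_0$ each reject $(\gamma_0(\alpha)+o(1))m$ hypotheses.*

*(b) If $\gamma_0(\alpha)>0$ or (Fin) holds, then $|\widehat{\mathcal R}|/m\to\gamma(\alpha)$, and $\widehat{\mathcal R}$ differs from $\{i:p_i\le\sigma_0\}$ in $o(m)$ hypotheses. Under (Fin), the two sets coincide for all large $m$.*

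The limit $\gamma(\alpha)$ is optimal when the transformations satisfy:

- **(Id)** Almost surely, $\mathbf P(p_1=s\mid\xi_1)\ge\mathrm E[X_1\mid\xi_1]\,F_1(\{s\})$ for all $s\in\mathcal S_1$.

Suppose that, given $\xi_1$, the $p$-value follows a mixture of $F_1$ and an alternative law. Then (Id) holds if $g_1$ vanishes under the alternative, in which case $mA(t)$ is the true expected number of false rejections at $t$. It also holds for $g_1(u)=\mathbf 1\{u=1\}$ whenever the likelihood ratio of alternative to null is smallest at $p_1=1$.

Call a procedure a *threshold procedure* if it rejects $\{i:p_i\le\hat t\}$ for some function $\hat t$ of the designs and $p$-values. This includes plug-in BH with any estimator, and the procedures of Döhler et al. (2018).

**Proposition 4.2.** *Assume (Mixt) and (Id), and let $\alpha$ be as in Proposition 4.1(b). Let $\mathcal R'_m$ be threshold procedures that control the FDR at level $\alpha$ for all designs and all distributions allowed in Section 1.3. If $|\mathcal R'_m|/m$ converges in probability to a constant, then $|\mathcal R'_m\setminus\widehat{\mathcal R}|/m\to0$ in probability.*

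**Example 4.1.** Let $\alpha=0.05$ and $g_i(u)=\mathbf 1\{u>1/2\}$. Take two equally likely designs, with $F_i(s)=s$ on $\mathcal S_i$.

- In the first, $\mathcal S_i=\{0.04,1\}$. The null is false with probability $1/2$, and then $p_i=0.04$.
- In the second, $\mathcal S_i=\{0.045,1\}$ and the null is true.

Then $\pi=\lim m_0/m=0.75$, and:

| $t$ | $\alpha G(t)$ | $A(t)$ | $\mathrm EF_1(t)$ | $\pi t$ |
|---|---|---|---|---|
| $0.04$ | $0.013$ | $0.01$ | $0.02$ | $0.03$ |
| $0.045$ | $0.014125$ | $0.0325$ | $0.0425$ | $0.03375$ |
| $1$ | $0.05$ | $0.75$ | $1$ | $0.75$ |

Thus $\gamma_0=0$ and $\gamma=0.26$. The level $0.05$ is outside the exceptional set specified in the proof of Proposition 4.1, so $\widehat{\mathcal R}$ eventually rejects every false null.

By contrast, MD+, plug-in BH with the true $m_0$, and Heyse's procedure eventually reject nothing. The same holds for the adaptive procedures of Döhler et al. (2018). For $t\in[0.04,1)$ and $k\le N(t)$, their sums keep more than $0.7m$ terms and so are at least $(0.02+o(1))m$.

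The gain does not require very large $m$. If $m=400$ and all counts equal their expectations, then $\tau_3<0.04$, $V_3(m)<4.2$ and $\alpha K_3(m)=5.05$. The new procedure makes $104$ rejections and MD+ makes none.

## 5. Discussion

Every estimator in the class of Meah and Döhler can be combined with a discrete rejection step, without losing finite-sample FDR control or any rejection. For uniform $p$-values the improvement comes from the sharp constant. For heterogeneous discrete $p$-values it can amount to a positive fraction of all hypotheses.

Some limitations remain. When $0<\hat n<m$, the extra rejections depend on the order of the hypotheses, although this effect vanishes under Proposition 4.1(b). That proposition does not cover infinitely many support points together with $\gamma_0(\alpha)=0$. Proposition 4.2 concerns common thresholds whose rejection proportion concentrates. Procedures that rank the hypotheses differently, or that randomize between very different thresholds (Nie and Wu, 2023), are outside its scope. We have not studied the procedure on real or simulated data.

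## Appendix A. Auxiliary results and proofs

### A.1 Some auxiliary results

All quantities are functions on $\Omega=\prod_i\mathcal S_i$, and we display their argument when needed. The *distance* between two points of $\Omega$ is the number of coordinates in which they differ.

**Lemma A.1.** *If $X\ge0$, $\mathrm EX=1$ and $\mathrm EX^2\le b$, then $\mathrm E[X/(X+a)]\ge1/(b+a)$ for all $a\ge0$.*

*Proof.* By the Cauchy–Schwarz inequality, $1=(\mathrm EX)^2\le\mathrm E[X/(X+a)]\,\mathrm E[X(X+a)]$. ∎

**Lemma A.2.**

*(a) Plug-in BH with $\kappa+M$ rejects every $p_i\le\tau_{-1}$. Its rejections lie in $\mathcal R_0$, and $\mathcal R_0\subseteq\{i:p_i\le\tau_1\}$. Consequently, for all $n$,*
$$|\mathcal R_n|\ge K_1(n),\qquad \mathcal R_n\subseteq\{i:p_i\le t_1(i,n)\}.\tag{6}$$

*(b) For $i\in\mathcal H_0$, we have $\mathrm E\big[\mathbf 1\{i\in\mathcal R_0\}/|\mathcal R_0|\,\big|\,p_{-i}\big]\le\alpha/D_i$.*

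*Proof.* (a) We have $M-\kappa\le D_i\le M+\kappa$, so $\mathcal R_0$ contains the plug-in rejections. If $t=\tau_{-1}\ge0$, then $t(M+\kappa)\le\alpha N(t)$, so (1) rejects all $p_i\le t$. If $t=p_j$ is the largest $p$-value in $\mathcal R_0$, then
$$t(M-\kappa)\le tD_j\le\alpha|\mathcal R_0|\le\alpha N(t),$$
so $t\le\tau_1$. Now (6) follows from $\sigma_{-1}\le\sigma_0\le\sigma_1$ and $\tau_1\le\sigma_1$.

(b) This is the argument of Blanchard and Roquain (2008, Lemma 3.2). Fix $p_{-i}$, which determines $D_i$. Let $k(u)$ be the value of $|\mathcal R_0|$ when $p_i=u$. Every product $p_jD_j$ is non-decreasing in $u$, so $k$ is non-increasing.

Suppose that some $u$ leads to the rejection of $i$, as otherwise there is nothing to prove. Let $u^*$ minimize $k$ among such values, and put $k^*=k(u^*)$. Any such $u$ has either $k(u)=k^*$ or $u<u^*$. In both cases $u\le\alpha k^*/D_i$. Hence
$$\mathbf 1\{i\in\mathcal R_0\}/|\mathcal R_0|\le\mathbf 1\{p_i\le\alpha k^*/D_i\}/k^*,$$
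and the claim follows from (Indep) and (SuperUnif). ∎

**Lemma A.3.** *Let $q,q'\in\Omega$ be at distance at most $d$.*

*(a) For $r\in\mathbb Z$, we have $\tau_r(q')\le\tau_{r+d}(q)$ and $\sigma_r(q')\le\sigma_{r+d}(q)$.*

*(b) For $r\ge1$, we have $V_r(n;q')\le V_{r+d}(n;q)$ and $K_r(n;q')\ge K_{r+d}(n;q)$.*

*(c) If $d=2$ and $(n_0,\dots,n_L)$ is a ladder at $q$ with $L\ge1$, then $(n_0,\dots,n_{L-1})$ is a ladder at $q'$.*

*Proof.* For (a) and (b) it suffices to take $d=1$. Changing one coordinate changes $N(t)$ by at most $1$. It changes each of $tM$ and $W(t)$ by at most $\kappa t$, because $0\le X_i\le\kappa$ and $F_i(t)\le t$. So an inequality in (2) that holds at $q'$ with index $r$ holds at $q$ with index $r+1$. This proves (a).

By (a), $t_r(i,n;q')\le t_{r+1}(i,n;q)\le\sigma_{r+1}(q)$. Only one $X_i$ changes, so
$$V_r(n;q')\le\sum_iX_i(q)F_i\big(t_{r+1}(i,n;q)\big)+\kappa\sigma_{r+1}(q)+r\kappa\sigma_{r+1}(q)=V_{r+1}(n;q).$$
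Applying (a) with $q$ and $q'$ exchanged gives $t_{-r-1}(i,n;q)\le t_{-r}(i,n;q')$. Hence every index counted in $K_{r+1}(n;q)$, except possibly the changed one, is counted in $K_r(n;q')$. This proves (b).

In the shortened sequence, the $\ell$th condition has index $r_\ell-2$. By (b) and (4),
$$V_{r_\ell-2}(n_\ell;q')\le V_{r_\ell}(n_\ell;q)\le\alpha K_{r_\ell}(n_{\ell-1};q)\le\alpha K_{r_\ell-2}(n_{\ell-1};q').$$
This proves (c). ∎

### A.2 Proofs of results

**Proof of Proposition 2.1.** (a) Like Meah and Döhler, we reduce to a binomial variable. In place of the convex order we use a two-moment comparison of a classical type (see Denuit et al., 1998).

Let $X$ satisfy Lemma A.1 with $b=\mu$, and let $B\sim\mathbf{Bin}(1,1/\mu)$. For $a>0$,
$$\mathrm E\frac1{a+X}=\frac1a\Big(1-\mathrm E\frac X{a+X}\Big)\le\frac1a\Big(1-\frac1{a+\mu}\Big)=\mathrm E\frac1{a+\mu B}.\tag{7}$$
Fix $h\in\mathcal H_0$. The inverse moment in (IMC) can only increase if we keep just the terms $j\in\mathcal H_0\setminus\{h\}$ and draw each such $p_j$ from $F_j$. We then apply (7) to these terms one at a time, conditionally on the others. This gives
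$$\mathrm E\frac1{\mu+M(p_{0,h})}\le\frac1\mu\,\mathrm E\frac1{1+\mathbf{Bin}(m_0-1,1/\mu)}=\frac{1-(1-1/\mu)^{m_0}}{m_0}\le\frac1{m_0}.$$
Theorem 1.1 now applies.

(b) Choose $c'\in(c,\mu)$. Put $T=c'+M_{-1}$ and $a=\mathrm ET=c'+m-1$. We have
$$\frac1T\ge\frac1a-\frac{T-a}{a^2}+\frac{(T-a)^2}{a^3}-\frac{(T-a)^3}{a^4},$$
since the difference equals $(T-a)^4/(a^4T)$. The variance of $T$ is $(m-1)(\mu-1)$ and its third central moment is $O(m)$. Therefore
$$m\,\mathrm E[1/T]\ge1+\frac{\mu-c'}m+O(m^{-2}).$$
Fix $m$ such that $m\,\mathrm E[1/T]>1$.

For small $\alpha<c'$, the inequality $p_i\le\alpha/c'$ implies $X_i\le c'-c$, because $g(0+)=0$. Each event $\{p_i\le\alpha/(c'+M_{-i})\}$ then forces a rejection. Each has probability $\alpha\,\mathrm E[1/T]$, and any two occur together with probability at most $(\alpha/c')^2$. By the Bonferroni inequality,
$$\mathrm{FDR}\ge\alpha m\,\mathrm E[1/T]-m^2(\alpha/c')^2.$$
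This exceeds $\alpha$ when $\alpha$ is small. ∎

**Proof of Proposition 3.1.** For $j=1,\dots,J$, put $o_j=2^j\alpha$ and $s_j=o_j/(1+o_j)$. A test of kind $j$ has support $\{s_j,1\}$ and $F(s_j)=s_j$. If its $p$-value is $1$, it contributes $o_j$ to $W(t)$ for $s_j\le t<1$. Since $o_J=1/4$, we have $\kappa=5/4$. Define
$$v_j=\sum_{l<j}o_l+\kappa s_j,\qquad k_j=\lceil v_j/\alpha\rceil,\qquad k_0=1.$$
The $k_j$ are non-decreasing, and $\alpha k_j<v_j+\alpha\le9o_j/4$.

Take one true null of each kind, distributed according to its $F$. Add $k_j-k_{j-1}$ false nulls of kind $j$ whose $p$-value is always $s_j$. Then $\alpha m\le9/16+J\alpha<\kappa$, so the threshold $t=1$ is never selected.

Let $E_j$ be the event that the true null of kind $j$ is the only true null with $p$-value below $1$. These events are disjoint, and
$$\mathbf P(E_j)=o_j\prod_l(1+o_l)^{-1}\ge o_je^{-1/2}.$$
On $E_j$, for $l\ge j$, we have $N(s_l)=k_l$ and $W(s_l)+\kappa s_l=v_l+o_l-o_j$. The latter is at most $\alpha k_l$ for $l=j$. It exceeds $\alpha k_l$ for $l>j$, since then $o_l-o_j\ge2\alpha$. So the threshold is $s_j$ and the false discovery proportion is $1/k_j$. Hence
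$$\mathrm{FDR}\ge\sum_{j=1}^Jo_je^{-1/2}\,\frac{4\alpha}{9o_j}\ge\frac{J\alpha}4.\qquad∎$$

**Proof of Proposition 3.2.** Part (b) follows from the monotonicity of $\mathrm{SU}$, because $D_i\le\mu+M\le\kappa+M$ and $D_i\le1/\nu_i+M_{-i}$. We prove (a) in four steps.

*Step 1: reduction to a pointwise inequality.* For $i\in\mathcal H_0$, let $P_i$ be the true distribution function of $p_i$. Define
$$c_i(p_{-i})=\int\frac{\mathbf 1\{i\in\widehat{\mathcal R}(u,p_{-i})\}}{|\widehat{\mathcal R}(u,p_{-i})|}\,dP_i(u),$$
where $(u,p_{-i})$ is $p$ with $p_i$ replaced by $u$. By (Indep), $\mathrm{FDR}=\sum_{i\in\mathcal H_0}\mathrm Ec_i$.

We may write $p_i=P_i^{-1}(U_i)$ for $i\in\mathcal H_0$, where the $U_i$ are i.i.d. uniform and independent of the non-null $p$-values. Put
$$X_i'=\frac{g_i(F_i^{-1}(U_i))}{\nu_i},\qquad Y_i=\frac{D_iX_i'}{X_i'+M_{-i}}.$$
(For the first variant in Remark 3.1, use $U_i$ in place of $F_i^{-1}(U_i)$.) The variable $X_i'$ is independent of $p_{-i}$, with mean $1$ and second moment $\mu_i$. Lemma A.1 gives $\mathrm E[Y_i\mid p_{-i}]\ge1$, and so
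$$\mathrm{FDR}\le\mathrm E\sum_{i\in\mathcal H_0}Y_ic_i .$$
With probability $\prod_{i\in\mathcal H_0}\zeta_i$, all $Y_i$ vanish. It therefore suffices to prove, for every outcome, that
$$\sum_{i\in\mathcal H_0}Y_ic_i\le\alpha.\tag{8}$$

Since $P_i\le F_i$, we have $X_i'\le X_i$. In particular all $Y_i$ vanish if $M=0$, so we assume $M>0$. The map $x\mapsto x/(x+M_{-i})$ is non-decreasing, so $Y_i\le D_iX_i/M$. This yields
$$\sum_{i\in\mathcal H_0}\frac{Y_i}{D_i}\le1,\qquad Y_i\le X_i\Big(1+\frac\kappa M\Big).\tag{9}$$

Fix the outcome $p$, and let $\mathcal B$ be the set of points of $\Omega$ at distance at most $1$ from $p$. The numbers $c_i(p_{-i})$ depend only on the behaviour of the procedure on $\mathcal B$. Any two points of $\mathcal B$ are at distance at most $2$.

*Step 2: no enlargement on $\mathcal B$.* If $\hat n=0$ throughout $\mathcal B$, then $c_i\le\alpha/D_i$ by Lemma A.2(b). The first inequality in (9) gives (8).

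*Step 3: a common bound on $\mathcal B$.* Suppose now that $\hat n$ is positive somewhere on $\mathcal B$. We claim that there are $q\in\mathcal B$, $n\le m$ and $K$ such that:

(i) $V_3(n;q)\le\alpha K$, and in particular $K>0$;

(ii) for every $p'\in\mathcal B$, we have $\hat n(p')\le n$, and $\widehat{\mathcal R}(p')$ is either empty or has at least $K$ elements.

First suppose that some $q\in\mathcal B$ allows a jump. Take $n=m$ and $K=K_3(m;q)$, so that (i) holds by (5). Let $p'\in\mathcal B$. Lemma A.3(a) gives $\tau_1(p')\le\tau_3(q)<\min\mathcal S$. Hence $\mathcal R_0(p')=\emptyset$, and $K_r(0;p')=-r$ for all $r\ge1$. No ladder of positive length exists at $p'$, so $\hat n(p')\in\{0,m\}$. If $\hat n(p')=0$, nothing is rejected. If $\hat n(p')=m$, then (6) and Lemma A.3(b) give $|\widehat{\mathcal R}(p')|\ge K_1(m;p')\ge K$.

Next suppose that no point of $\mathcal B$ allows a jump. Let $q$ maximize $\hat n$ over $\mathcal B$, and put $n=\hat n(q)$. There is a ladder $(n_0,\dots,n_L)$ at $q$ with $L\ge1$ and $n_L=n$. Take $K=K_3(n_{L-1};q)$. Then (i) is the last condition in (4). For $p'\in\mathcal B$, Lemma A.3(c) and the choice of $q$ give $n_{L-1}\le\hat n(p')\le n$. By (6) and Lemma A.3(b),
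$$|\widehat{\mathcal R}(p')|\ge K_1(n_{L-1};p')\ge K .$$
This proves the claim.

*Step 4: conclusion.* Put $t_i=t_3(i,n;q)$, so that $F_i(t_i)\le\sigma_3(q)$. Suppose that $i$ is rejected at $p'\in\mathcal B$. By (6), (ii) and Lemma A.3(a), we have $p_i'\le t_1(i,n;p')\le t_i$, and there are at least $K$ rejections. Hence
$$c_i(p_{-i})\le P_i(t_i)/K\le F_i(t_i)/K.$$
Here $t_i$ and $K$ depend on the fixed point $p$ but not on the integration variable $u$.

We now use the second inequality in (9), and then the fact that $p$ and $q$ differ in at most one coordinate:
$$
\begin{aligned}
K\sum_{i\in\mathcal H_0}Y_ic_i&\le\sum_{i=1}^mX_i(p)F_i(t_i)+\kappa\sigma_3(q)\\
&\le\sum_{i=1}^mX_i(q)F_i(t_i)+2\kappa\sigma_3(q)\ \le\ V_3(n;q)\ \le\ \alpha K .
\end{aligned}
$$
This is (8). ∎

**Proof of Proposition 4.1.** We regard $F_i$, $G$ and $A$ as functions on $\mathbb R$, and put $\tau^*=\alpha\gamma_0(\alpha)/\pi$. We exclude the following levels:

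- the discontinuity points of the monotone functions $\gamma_0$ and $\gamma$;
- the levels at which $\tau^*$ is positive and is a discontinuity point of $A$;
- under (Fin), the finitely many ratios $A(t)/G(t)$ with $G(t)>0$.

The second set is countable because $A$ is monotone and $\tau^*$ is strictly increasing in $\alpha$ wherever it is positive.

The Glivenko–Cantelli argument applies to averages of i.i.d. uniformly bounded, non-decreasing, right-continuous functions. So almost surely $M/m\to\pi$, while $N/m\to G$ and $W/m\to A$ uniformly. On this event, for each $\theta\in[0,1]$, the terms with $i\le\lfloor\theta m\rfloor$ contribute $\theta G$ and $\theta A$ to these limits. We work on this event.

*Step 1: the thresholds.* We show that, for each fixed $r\in\mathbb Z$,
$$G(\tau_r)\to\gamma_0,\qquad G(\sigma_r)\to\gamma,\qquad\limsup\tau_r\le\tau^*,\qquad\limsup A(\sigma_r)\le\alpha\gamma.\tag{10}$$
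From (2), and from $A(t)\le\pi t$ for $t\ge0$, we obtain
$$\pi\tau_r\le\alpha G(\tau_r)+o(1),\qquad A(\sigma_r)\le\alpha G(\sigma_r)+o(1).\tag{11}$$
Suppose that $G(\sigma_r)\ge\gamma+\delta$ infinitely often, for some $\delta>0$. Then (11) gives $\gamma(\alpha')\ge\gamma+\delta$ for every $\alpha'>\alpha$, contradicting continuity at $\alpha$. Thus $\limsup G(\sigma_r)\le\gamma$.

For the lower bound we may assume $\gamma>0$. Let $0<\delta<\gamma$. By continuity there are $\alpha'<\alpha$ and $t\in[0,1]$ with $A(t)\le\alpha'G(t)$ and $G(t)>\gamma-\delta$. Then $\alpha N(t)-W(t)$ grows linearly in $m$. The functions $N$ and $W$ take the same values at $t$ as at the largest $s\in\mathcal S$ with $s\le t$. So eventually $\sigma_r\ge s$ and $N(\sigma_r)\ge N(t)$. This gives $\liminf G(\sigma_r)\ge\gamma-\delta$.

The same argument, with $\pi t$ in place of $A(t)$ and without passing to $s$, gives $G(\tau_r)\to\gamma_0$. The last two claims in (10) follow from (11). Part (a) now follows from Lemma A.2(a), since MD+ lies between plug-in BH and $\mathcal R_0$.

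If (Fin) holds and $\gamma>0$, put
$$\eta'=\min\{|\alpha G(t)-A(t)|:G(t)>0\}>0.$$
Otherwise put $\eta'=0$. In both cases, (10) and (11) give $\limsup A(\sigma_r)\le\alpha\gamma-\eta'$.

*Step 2: a ladder when $\gamma_0>0$.* Since $A$ is continuous at $\tau^*$, we have $F_1(\tau^*)=F_1(\tau^*-)$ almost surely on $\{X_1>0\}$. As $F_1$ is super-uniform with finitely many jumps, $F_1(\tau^*-)<\tau^*$. Hence
$$\eta:=\alpha\gamma_0-A(\tau^*)=\mathrm E\big[X_1(\tau^*-F_1(\tau^*))\big]>0 .$$
By (10), $\limsup A(\tau_r)\le\alpha\gamma_0-\eta$. Write $k(\theta)=\theta\gamma+(1-\theta)\gamma_0$. For fixed $r\ge1$ and $\theta\in[0,1]$, we obtain from (3) that
$$\frac{K_r(\lfloor\theta m\rfloor)}m\to k(\theta),\qquad \limsup\frac{V_r(\lfloor\theta m\rfloor)}m\le\alpha k(\theta)-\theta\eta'-(1-\theta)\eta .$$

Fix $\bar\theta\in(0,1)$, or $\bar\theta=1$ under (Fin). On $[0,\bar\theta]$, the quantity $\theta\eta'+(1-\theta)\eta$ is at least some $\varepsilon>0$. Choose an integer $L>\alpha/\varepsilon$ and put $\theta_\ell=\ell\bar\theta/L$. Then
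$$\alpha k(\theta_\ell)-\alpha k(\theta_{\ell-1})\le\alpha/L<\varepsilon.$$
So the integers $n_\ell=\lfloor\theta_\ell m\rfloor$ satisfy the finitely many conditions (4) for all large $m$. It follows that $\hat n/m\to1$, and that $\hat n=m$ eventually under (Fin).

*Step 3: a jump when $\gamma_0=0<\gamma$ and (Fin) holds.* Here $\tau_3\to0$, while $\min\mathcal S$ is bounded away from $0$. Also $K_3(m)/m\to\gamma$ and $\limsup V_3(m)/m\le\alpha\gamma-\eta'$. So (5) holds eventually, and $\hat n=m$.

*Step 4: conclusion.* By construction and (6),
$$\{i\le\hat n:p_i\le\sigma_0\}\subseteq\widehat{\mathcal R}\subseteq\{i:p_i\le\sigma_1\}.$$
Both $N(\sigma_0)/m$ and $N(\sigma_1)/m$ tend to $\gamma$. If $\gamma>0$, Steps 2 and 3 give the first assertion of (b). If $\gamma=0$, it is immediate.

Under (Fin), $G$ takes finitely many values, so eventually $G(\sigma_0)=G(\sigma_1)=\gamma$. Almost surely no $p$-value falls on a point without $G$-mass. Hence eventually $N(\sigma_0)=N(\sigma_1)$, and both vanish if $\gamma=0$. As $\hat n=m$ eventually when $\gamma>0$, the second assertion follows. ∎

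**Proof of Proposition 4.2.** Let $\rho_i=\mathrm E[X_i\mid\xi_i]$. By (Id), $\rho_i\le1$, and the law of $p_i$ given $\xi_i$ can be written as $\rho_iF_i+(1-\rho_i)Q_i$ for a distribution $Q_i$ on $\mathcal S_i$.

Generate the data as follows. Given $\xi_i$, declare hypothesis $i$ null with probability $\rho_i$, and then draw $p_i$ from $F_i$ or $Q_i$ accordingly. The law of the observed data is unchanged. Conditionally on the designs and labels, the assumptions of Section 1.3 hold. So the false discovery proportion of $\mathcal R'_m$ has expectation at most $\alpha$. Moreover, the number of null $p$-values in $[0,t]$, divided by $m$, converges uniformly to $\mathrm E[\rho_1F_1(t)]=A(t)$.

Let $\hat t$ be the threshold of $\mathcal R'_m$, and let $\gamma'$ be the limit of $|\mathcal R'_m|/m$. Suppose that $\gamma'>\gamma(\alpha)$. By continuity, $\gamma'>\gamma(\alpha')$ for some $\alpha'>\alpha$. With probability tending to one, $G(\hat t)>\gamma(\alpha')$, and therefore $A(\hat t)>\alpha'G(\hat t)$. The false discovery proportion is then at least $\alpha'-o_{\mathbf P}(1)$, a contradiction.

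Hence $\gamma'\le\gamma(\alpha)$. Threshold sets are nested, so
$$|\mathcal R'_m\setminus\{i:p_i\le\sigma_0\}|=\big(|\mathcal R'_m|-N(\sigma_0)\big)_+=o_{\mathbf P}(m).$$
Proposition 4.1(b) completes the proof. ∎

## Appendix B. More details on the expected randomization estimator

Assume (Discrete), with $F_i(s)=s$ on $\mathcal S_i$. Let $g:[0,1]\to[0,1]$ be non-decreasing, with $\nu=\int_0^1g(u)\,du>0$. Given $p$, draw the randomized $p$-values $\tilde p_i$ independently and uniformly between $p_i$ and the preceding point of $\mathcal S_i\cup\{0\}$. Put $Z_i=g(\tilde p_i)/\nu$, and write $\mathrm E^*$ for expectation over this randomization.

Take for $g_i$ the conditional mean transformation of Meah and Döhler (2026), so that $X_i=\mathrm E^*Z_i$ and $\kappa=1/\nu$. Their expected randomization estimator is
$$\widehat m_0^{\rm rand}=\Big(\mathrm E^*\frac1{\kappa+\sum_jZ_j}\Big)^{-1}.$$

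**Proposition B.1.** *In Section 3.2, replace $D_i$ by $\big(\mathrm E^*[1/(\kappa+\sum_{j\ne i}Z_j)]\big)^{-1}$. The resulting procedure controls the FDR at level $\alpha$, and it contains the rejections of plug-in BH with $\widehat m_0^{\rm rand}$.*

*Proof.* The new $D_i$ is a non-decreasing function of $p_{-i}$, and $D_i\le\widehat m_0^{\rm rand}$. This gives the inclusion. Since the $Z_i$ are independent given $p$ and bounded by $\kappa$,
$$\sum_i\frac{X_i}{D_i}=\mathrm E^*\sum_i\frac{Z_i}{\kappa+\sum_{j\ne i}Z_j}\le1 .$$
In the same way,
$$\frac{M_{-i}}{D_i}\le\sum_{j\ne i}X_j\,\mathrm E^*\frac1{\kappa+\sum_{l\ne i,j}Z_l}\le1 .$$
Jensen's inequality gives $D_i\le\kappa+M_{-i}$. Thus $M-\kappa\le D_i\le M+\kappa$, and Lemma A.2 remains valid.

The weights $Y_i=X_i$ satisfy (9), and $\mathrm E[Y_i\mid p_{-i}]\ge1$ for $i\in\mathcal H_0$. Steps 2 to 4 in the proof of Proposition 3.2 therefore give (8), and hence $\mathrm{FDR}\le\alpha$. ∎
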